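\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Occ}{\mathcal{Q}_\alpha(\gamma)}
\newcommand{\COP}{\mathrm{COP}^{n+1}}
\DeclareMathOperator{\inter}{int}

\title{A short proof of the copositive reformulation of distributionally robust chance-constrained Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributionally robust chance-constrained Markov decision process, the controller maximizes a reward level that must be reached with a prescribed probability under every distribution in an uncertainty set. Nguyen, Lisser and Singh reformulated this problem as a copositive optimization problem for nonnegative rewards and three moments based uncertainty sets. For the two sets that bound the second moments, we prove their reformulations by applying one separating hyperplane to two-point distributions with fixed weights. No duality theorem for moment problems and no minimax theorem is needed. For the set that fixes the covariance matrix, a two-state example shows that their reformulation is false. We replace one constraint and prove the corrected statement for nondegenerate moments by the same method. We also give short direct proofs of their second-order cone, mixed-integer and biconvex reformulations.
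\end{abstract}

{\small\noindent\textbf{\textit{Keywords -}} Markov decision processes, Distributionally robust chance constraints, Copositive optimization, Two-point distributions, Separating hyperplane}

\section{Introduction}

Consider a Markov decision process (MDP) with a finite state space $S$, a finite set $\mathcal K$ of state-action pairs, transition probabilities $p(s,a,s')$, an initial distribution $\gamma$ and a discount factor $\alpha\in(0,1)$. Put $n=|\mathcal K|$. For a reward vector $R\in\R^n$, the normalized expected discounted reward of a policy is $\rho^\T R$, where $\rho$ is its occupation measure. The occupation measures form the polytope \cite[Theorem 3.2]{Altman}
\[
\Occ=\Big\{\rho\in\R^n_+ \;\Big|\; \sum_{(s,a)\in\mathcal K}\rho(s,a)\big(\mathbf 1_{\{s=s'\}}-\alpha p(s,a,s')\big)=(1-\alpha)\gamma(s'),\ \forall\, s'\in S\Big\}.
\]
Our proofs use only that its elements are probability vectors.

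Delage and Mannor \cite{DM} treated random rewards by a chance constraint. Nguyen, Lisser and Singh \cite{NLS} imposed that constraint for all distributions in an uncertainty set, which gives a distributionally robust chance-constrained MDP (DRCCMDP). They stated five reformulation theorems. The principal one is their Theorem 2, which gives copositive problems for nonnegative rewards under moment information. Its proof builds on Cheng et al. \cite{CDL}. It first obtains strong duality for a problem over measures. It then regularizes a Lagrangian, bounds its optimizers, applies Sion's minimax theorem on a compact set, and passes to two limits.

The shortest earlier route known to us has two stages. One invokes strong duality and dual attainment for moment problems \cite{Isii,Shapiro,DY}, and then dualizes the resulting semi-infinite constraint. Xie and Ahmed \cite{XA} give such reformulations for general convex moment constraints, and Tian and Zeng \cite{TZ} give a recent account of the dual approach. On the primal side, Han et al. \cite{Han} merge atoms and use perspective functions to obtain a finite convex problem in the weights and locations of the atoms. Zhen et al. \cite{ZKW} develop the duality theory of such problems.

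These approaches begin by computing the worst-case probability. However, the chance constraint only asks whether this probability exceeds a given number $\epsilon$. We therefore look only at two-point distributions with weights $\epsilon$ and $1-\epsilon$. With the weights fixed, the moment conditions are convex in the two points. A single separating hyperplane then supplies all the variables of the copositive problem, including the multiplier for which \cite{NLS} needs the minimax argument.

The ingredients are classical. Two-point extremal distributions appear in one-sided Chebyshev inequalities \cite{MO}, and separation in the space of moments underlies Isii's theorem \cite{Isii}. The bound that we prove to be exact is the conditional value-at-risk bound \cite{NS}, whose exactness for known moments and full support is shown in \cite{ZKR}. Our contributions are listed below. Throughout, \cite{NLS} means the arXiv version of December 2022; we have not consulted the later journal version. Our theorems carry the same numbers as those of \cite{NLS}.
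\begin{enumerate}
\item We prove parts 2 and 3 of \cite[Theorem 2]{NLS} under the original hypotheses, after correcting a misprint in part 3. The whole argument is Lemma \ref{lem:main} and its translation into matrices.
\item We show that part 1 of that theorem is false as stated. We prove a corrected copositive reformulation of the same size, under a nondegeneracy condition that \cite{NLS} does not impose.
\item We prove the other four theorems directly, with a corrected constant in Theorem \ref{thm:full} and a feasibility condition in Theorem \ref{thm:phi}. These results are known in substance \cite{EOO,ZJS,JG,CKW,Xie}, and we claim no new idea in Section \ref{sec:dist}.
\end{enumerate}
Section \ref{sec:model} states the problem. Sections \ref{sec:mom} and \ref{sec:dist} treat the moments based and the distance based uncertainty sets. The counterexample is in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

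\section{Distributionally robust chance-constrained MDP}\label{sec:model}

Let the random reward vector $\hat R$ take values in $\varphi$, where $\varphi=\R^n$ (full support) or $\varphi=\R^n_+$ (nonnegative support). Given an uncertainty set $\D$ and $\epsilon\in(0,1)$, the DRCCMDP problem is
\begin{align}\label{P}
&\sup\quad y\nonumber\\
\text{s.t.}\quad&\text{(i)}\quad \sup_{F\in\D}\mathbb P_F(\rho^\T\hat R\le y)\le\epsilon,\qquad \text{(ii)}\quad\rho\in\Occ.
\end{align}
We write $\B=\{\xi\in\varphi\mid\rho^\T\xi\le y\}$, and we let $v(\rho)$ be the supremum of the values of $y$ that satisfy (i). The constraint $\inf_F\mathbb P_F(\rho^\T\hat R\ge y)\ge1-\epsilon$ gives the same $v(\rho)$, because it follows from (i) and implies (i) at every smaller $y$. A problem in $y$, $\rho$ and auxiliary variables is \emph{equivalent} to \eqref{P} if, for every $\rho\in\Occ$, the supremum of its feasible values of $y$ is $v(\rho)$. The optimal value and the optimal policies are then the same.

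We use two facts of finite-dimensional convexity \cite[Theorem 11.3 and Corollary 28.2.2]{Rock}.
\begin{itemize}
\item \emph{Separation.} If $C$ and $C'$ are disjoint nonempty convex sets, some nonzero linear functional $\ell$ satisfies $\inf_C\ell\ge\sup_{C'}\ell$.
\item \emph{Multiplier rule.} Let $\varphi=\R^n_+$ and $y\ge0$. If a convex function $g:\R^n\to\R$ satisfies $g\ge c$ on $\B$, there are $\lambda\ge0$ and $\zeta\in\R^n_+$ with $g(\xi)+\lambda(\rho^\T\xi-y)-\zeta^\T\xi\ge c$ for all $\xi\in\R^n$.
\end{itemize}
The multiplier rule is needed only in Remark \ref{rem:zero} and Theorem \ref{thm:wplus}.

\section{Moments based uncertainty sets}\label{sec:mom}

Let $\mathcal S^n$ and $\mathcal S^n_+$ denote the symmetric and the positive semidefinite $n\times n$ matrices, and let $\circ$ be the Frobenius inner product. Fix $\mu\in\inter\varphi$, $\Sigma\succ0$, $\delta_1\ge0$ and $\delta_0,\delta_2>0$. Put
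\[
V(\xi)=(\xi-\mu)(\xi-\mu)^\T,\qquad \mathcal E=\{m\in\R^n\mid(m-\mu)^\T\Sigma^{-1}(m-\mu)\le\delta_1\}.
\]
The uncertainty sets consist of the distributions on $\varphi$ with the following properties.
\begin{enumerate}
\item \textbf{Known mean and covariance, $\D_1$:} $\E\hat R=\mu$ and $\E V(\hat R)=\Sigma$.
\item \textbf{Known mean and unknown covariance, $\D_2$:} $\E\hat R=\mu$ and $\E V(\hat R)\preceq\delta_0\Sigma$.
\item \textbf{Unknown mean and covariance, $\D_3$:} $\E\hat R\in\mathcal E$ and $\E V(\hat R)\preceq\delta_2\Sigma$.
\end{enumerate}
Thus $\D_2$ is the case $\delta_1=0$, $\delta_2=\delta_0$ of $\D_3$. For a convex quadratic function
\begin{equation}\label{h}
h(\xi)=c+w^\T(\xi-\mu)+Q\circ V(\xi),\qquad Q\succeq0,
\end{equation}
define
\[
J(h)=c+\sqrt{\delta_1}\,\|\Sigma^{1/2}w\|_2+\delta_2\,\Sigma\circ Q.
\]
The middle term is the maximum of $w^\T(m-\mu)$ over $m\in\mathcal E$. Hence $\E_Fh(\hat R)\le J(h)$ for every $F\in\D_3$.

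\begin{lemma}\label{lem:main}
Let $y>\inf_{\xi\in\varphi}\rho^\T\xi$. The following statements are equivalent.
\begin{itemize}
\item[\textup{(a)}] $F(\B)\le\epsilon$ for every $F\in\D_3$.
\item[\textup{(b)}] There are no $x\in\B$ and $z\in\inter\varphi$ such that
\begin{equation}\label{two}
\epsilon x+(1-\epsilon)z\in\mathcal E,\qquad \epsilon V(x)+(1-\epsilon)V(z)\prec\delta_2\Sigma.
\end{equation}
\item[\textup{(c)}] There are a convex quadratic function $h$ and $\lambda\ge0$ such that $J(h)\le\epsilon$ and
\[
h(\xi)\ge0,\qquad h(\xi)\ge1+\lambda(y-\rho^\T\xi),\qquad\forall\,\xi\in\varphi.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(c)$\Rightarrow$(a). We have $h\ge\mathbf 1_\B$ on $\varphi$, so $F(\B)\le\E_Fh(\hat R)\le J(h)\le\epsilon$.

(a)$\Rightarrow$(b). Suppose such $x$ and $z$ exist. Put a mass $p>\epsilon$ at $x$, and put the mass $1-p$ at the point $z_p$ defined by $px+(1-p)z_p=\epsilon x+(1-\epsilon)z$. As $p\downarrow\epsilon$, we have $z_p\to z$. For $p$ close to $\epsilon$ this distribution therefore belongs to $\D_3$, and it violates (a).

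(b)$\Rightarrow$(c). Let $C$ be the set of triples $(m,W,s)\in\R^n\times\mathcal S^n\times\R$ such that
\[
m=\epsilon x+(1-\epsilon)z,\qquad W\succ\epsilon V(x)+(1-\epsilon)V(z),\qquad s\ge\rho^\T x
\]
for some $x\in\varphi$ and $z\in\inter\varphi$. It is convex, because $u^\T V(\xi)u$ is convex in $\xi$ for every $u$. By (b), it is disjoint from $\mathcal E\times\{\delta_2\Sigma\}\times\{y\}$. Separation gives $(w,Q,\lambda)\ne0$ such that
\[
w^\T(m-\mu)+Q\circ W+\epsilon\lambda s\ \ge\ \sqrt{\delta_1}\,\|\Sigma^{1/2}w\|_2+\delta_2\,\Sigma\circ Q+\epsilon\lambda y\qquad\text{on } C.
\]
Since $W$ and $s$ can be increased freely, $Q\succeq0$ and $\lambda\ge0$. Define $h$ by \eqref{h}, with $c$ still to be chosen. Let $W$ and $s$ decrease to their bounds, and add $c$ to both sides. Using continuity in $z$, we get
\[
\epsilon h(x)+(1-\epsilon)h(z)\ \ge\ J(h)+\epsilon\lambda(y-\rho^\T x),\qquad\forall\,x,z\in\varphi.
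\]
In particular, $h$ is bounded below on $\varphi$. Choose $c$ so that $\inf_\varphi h=0$. Taking the infimum over $z$ gives
\begin{equation}\label{key}
\epsilon h(x)\ \ge\ J(h)+\epsilon\lambda(y-\rho^\T x),\qquad\forall\,x\in\varphi.
\end{equation}
The three terms of $J(h)$ are nonnegative, since $c=h(\mu)$. If $J(h)=0$, then $c=0$ and $Q=0$, and also $w=0$ because $h\ge0$ near $\mu$. In that case $\lambda>0$, and \eqref{key} gives $\rho^\T x\ge y$ on $\varphi$, contrary to the hypothesis. Hence $J(h)>0$. Scale $(h,\lambda)$ so that $J(h)=\epsilon$. Then \eqref{key} gives (c).
\end{proof}

\subsection{Moments based uncertainty sets under full support}

Condition (b) gives the reformulation for full support. This subsection is not needed for Theorem \ref{thm:cop}.

\begin{theorem}\label{thm:full}
Let $\varphi=\R^n$, $k=\sqrt{(1-\epsilon)/\epsilon}$ and $d=\min(\delta_1,\epsilon\delta_2)$. Problem \eqref{P} is equivalent to the second-order cone programming (SOCP) problem
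\begin{equation}\label{socp}
\max\ y\qquad\text{s.t.}\qquad \mu^\T\rho-\kappa\|\Sigma^{1/2}\rho\|_2\ge y,\qquad\rho\in\Occ,
\end{equation}
where $\kappa=k$ for $\D_1$, $\kappa=k\sqrt{\delta_0}$ for $\D_2$, and $\kappa=\sqrt d+k\sqrt{\delta_2-d}$ for $\D_3$.
\end{theorem}

\begin{proof}
Put $\sigma=\|\Sigma^{1/2}\rho\|_2$, $s=\rho^\T(\mu-x)/\sigma$, $s'=\rho^\T(\mu-z)/\sigma$ and $m=\epsilon s+(1-\epsilon)s'$. Then \eqref{two} implies
\[
m^2\le\delta_1,\qquad \epsilon s^2+(1-\epsilon)s'^2=m^2+(s-m)^2/k^2<\delta_2.
\]
Conversely, for such $s$ and $s'$ the points $x=\mu-s\Sigma\rho/\sigma$ and $z=\mu-s'\Sigma\rho/\sigma$ satisfy \eqref{two}, since $\Sigma\rho\rho^\T\Sigma\preceq\sigma^2\Sigma$. The concave function $m+k\sqrt{\delta_2-m^2}$ is largest at $m=\sqrt{\epsilon\delta_2}$, so the supremum of $s$ is $\sqrt d+k\sqrt{\delta_2-d}$. Lemma \ref{lem:main} now settles $\D_3$ and $\D_2$.

Finally, take $\delta_0=1$, so that $\D_1\subset\D_2$. For $F\in\D_2$ and $\eta\in(0,1)$, let $N$ be the normal distribution with mean $\mu$ and covariance $(\Sigma-(1-\eta)\E_FV(\hat R))/\eta$. Then $(1-\eta)F+\eta N\in\D_1$. Letting $\eta\to0$ shows that both sets give the same worst-case probability.
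\end{proof}

\begin{remark}
The constant for $\D_1$ is that of \cite{EOO}, and the constant for $\D_3$ is that of \cite[Theorem 3.2]{ZJS}. The value $\sqrt{\delta_1}+k\sqrt{\delta_2}$ printed in \cite{NLS} is too large when $\delta_1>0$.
\end{remark}

\subsection{Moments based uncertainty sets under nonnegative support}

Let $\COP$ be the cone of matrices $U\in\mathcal S^{n+1}$ with $u^\T Uu\ge0$ for all $u\in\R^{n+1}_+$. Define the block matrices
\[
L=\begin{pmatrix}0&\frac12\lambda\rho\\ \frac12\lambda\rho^\T&-1-\lambda y\end{pmatrix},\qquad
E=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
G=\begin{pmatrix}yI_n&0\\ \rho^\T&1\end{pmatrix}.
\]
A quadratic function $h$ has the same expectation $\E h$ under all members of $\D_1$. We call $\D_1$ \emph{nondegenerate} if it is nonempty and $\E h>0$ for every nonzero quadratic function $h$ that is nonnegative on $\R^n_+$. This is the usual interior condition on the moments. It holds, for instance, if some member of $\D_1$ has a nonzero absolutely continuous part.

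\begin{theorem}\label{thm:cop}
Let $\varphi=\R^n_+$. Problem \eqref{P} is equivalent to maximizing $y$ subject to $\rho\in\Occ$ and the following constraints, where $q\in\R^n$ and $r,t\in\R$.
\begin{enumerate}
\item For a nondegenerate set $\D_1$:
\begin{align*}
&\textup{(i)}\quad -t-Q\circ\Sigma-q^\T\mu\le\epsilon,\qquad Q\in\mathcal S^n,\\
&\textup{(ii)}\quad U=\begin{pmatrix}-Q&-\frac12q+Q\mu\\-\frac12q^\T+\mu^\T Q&-t-\mu^\T Q\mu\end{pmatrix}\in\COP,\\
&\textup{(iii)}\quad y\,G^\T(U-E)G\in\COP.
\end{align*}
\item For $\D_2$:
\begin{align*}
&\textup{(i)}\quad -t-\mu^\T q-\mu^\T Q\mu+\delta_0\Sigma\circ Q\le\epsilon,\qquad Q\in\mathcal S^n_+,\\
&\textup{(ii)}\quad U=\begin{pmatrix}Q&-\frac12q-Q\mu\\-\frac12q^\T-\mu^\T Q&-t\end{pmatrix}\in\COP,\\
&\textup{(iii)}\quad U+L\in\COP,\qquad\lambda\ge0.
\end{align*}
\item For $\D_3$:
\begin{align*}
&\textup{(i)}\quad r+t\le\epsilon,\qquad Q\in\mathcal S^n_+,\\
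&\phantom{\textup{(i)}}\quad t\ge(\delta_2\Sigma+\mu\mu^\T)\circ Q+\mu^\T q+\sqrt{\delta_1}\,\|\Sigma^{1/2}(q+2Q\mu)\|_2,\\
&\textup{(ii)}\quad U=\begin{pmatrix}Q&\frac12q\\ \frac12q^\T&r\end{pmatrix}\in\COP,\\
&\textup{(iii)}\quad U+L\in\COP,\qquad\lambda\ge0.
\end{align*}
\end{enumerate}
\end{theorem}

Part 2 is problem (12) of \cite{NLS}. Part 3 is its problem (13), where $\mu\mu^\T$ and $\mu^\T q$ are misprinted as $\mu\rho^\T$ and $\rho^\T q$; compare \cite[Lemma 1]{DY}. Part 1 is its problem (11) with a different constraint (iii). Section \ref{sec:ex} shows that a change is necessary. As in \cite{NLS}, the constraints are convex in the auxiliary variables for fixed $(y,\rho)$.

\begin{proof}
Put $h(\xi)=(\xi^\T,1)U(\xi^\T,1)^\T$. By homogeneity and continuity, $U\in\COP$ if and only if $h\ge0$ on $\R^n_+$.

\medskip\noindent\textbf{Parts 2 and 3.}
Here $h$ ranges over all convex quadratic functions, and (iii) says that $h(\xi)\ge1+\lambda(y-\rho^\T\xi)$ on $\R^n_+$. In part 2 we have $h(\mu)=-t-\mu^\T q-\mu^\T Q\mu$. In part 3 we have $h(\mu)=r+\mu^\T q+\mu^\T Q\mu$ and $\nabla h(\mu)=q+2Q\mu$, and $t$ can be eliminated. In both cases (i) becomes $J(h)\le\epsilon$. The constraints are therefore condition (c), and Lemma \ref{lem:main} shows that the two problems have the same feasible values $y>0$. Every $y<0$ is feasible in both, since $\B$ is empty and we can take $h=0$ and $\lambda=-1/y$. Hence the suprema agree.

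\medskip\noindent\textbf{Part 1.}
Here $h$ ranges over all quadratic functions, and (i) says that $\E h\le\epsilon$. We have $v(\rho)\ge0$, and $y=0$, $U=0$ satisfy (i)--(iii). It thus suffices to compare the feasible values $y>0$. For these,
\[
G\,\R^{n+1}_+=\{(\xi,\tau)\mid\xi\ge0,\ \rho^\T\xi\le y\tau\}.
\]
As $\rho\ge0$, this is the closed cone generated by $\B\times\{1\}$. So (iii) says that $h\ge1$ on $\B$, and (i)--(iii) imply $F(\B)\le\E h\le\epsilon$ for all $F\in\D_1$.

Conversely, let the chance constraint hold. For $X\subset\varphi$, let $K(X)$ be the convex hull of $\{(\xi,V(\xi))\mid\xi\in X\}$. Its points are the moments of the finitely supported distributions on $X$. The set $K(\varphi)$ has nonempty interior, since no nonzero quadratic function vanishes on $\varphi$. We claim that
\[
(\mu,\Sigma)\notin\epsilon K(\B)+(1-\epsilon)\inter K(\varphi).
\]
Otherwise, increasing the first weight as in Lemma \ref{lem:main} gives $(\mu,\Sigma)\in pK(\B)+(1-p)K(\varphi)$ for some $p>\epsilon$, and hence a distribution $F\in\D_1$ with $F(\B)\ge p$. Separation now gives a nonconstant quadratic function $h$ with
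\[
\epsilon h(x)+(1-\epsilon)h(z)\ge\E h,\qquad\forall\,x\in\B,\ z\in\varphi.
\]
Thus $h$ is bounded below on $\varphi$, and we add a constant so that $\inf_\varphi h=0$. Then $\epsilon h\ge\E h$ on $\B$, and $\E h>0$ by nondegeneracy. Scaling to $\E h=\epsilon$ gives (i)--(iii).
\end{proof}

\begin{remark}\label{rem:zero}
In parts 2 and 3 the feasible pairs $(y,\rho)$ are exactly those of \eqref{P}. Only $y=0$ remains to be checked, and only the implication \textup{(b)}$\Rightarrow$\textup{(c)} used the hypothesis on $y$. Repeat its proof with $x$ restricted to $\B$ and without the coordinate $s$. Then $(w,Q)\ne0$, so $J(h)>0$. After scaling, $J(h)=\epsilon$, $h\ge0$ on $\varphi$ and $h\ge1$ on $\B$. The multiplier rule supplies $\lambda$.
\end{remark}

\section{Statistical distance based uncertainty sets}\label{sec:dist}

The remaining theorems of \cite{NLS} also need no duality over measures.

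\subsection{Uncertainty set with $\phi$-divergence}

Let $\nu$ be the normal distribution with mean $\mu$ and covariance $\Sigma\succ0$. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and convex, and let it vanish only at $1$. The set $\D_4$ consists of the distributions $F\ll\nu$ with $\int\phi(dF/d\nu)\,d\nu\le\theta$, where $\theta>0$. Define
\[
D(p,\pi)=\pi\,\phi\Big(\frac p\pi\Big)+(1-\pi)\,\phi\Big(\frac{1-p}{1-\pi}\Big),\qquad p\in[0,1],\ \pi\in(0,1).
\]
The reduction to a nominal chance constraint is due to Jiang and Guan \cite{JG}. We obtain it from the standard data processing argument.

\begin{theorem}\label{thm:phi}
Let $\D=\D_4$. If $D(1-\epsilon,f)=\theta$ has a root $f\in(1-\epsilon,1)$, then \eqref{P} is equivalent to \eqref{socp} with $\kappa=\Phi^{-1}(f)$, where $\Phi$ is the standard normal distribution function. Otherwise \eqref{P} is infeasible. Table \ref{tab} gives the root, when it exists, for the four divergences of \cite{NLS}.
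\end{theorem}

\begin{table}[ht]\small\centering
\caption{The root $f$, with $\omega=1-\theta/2$}\label{tab}\vspace{.2cm}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}\hline
Divergence&$\phi(t)$&$f$\\\hline
Kullback-Leibler&$t\log t-t+1$&$\inf_{0<x<1}\frac{1-e^{-\theta}x^{1-\epsilon}}{1-x}$\\\hline
Variation&$|t-1|$&$1-\epsilon+\theta/2$\\\hline
Modified $\chi^2$&$(t-1)^2$&$1-\epsilon+\frac{\sqrt{\theta^2+4\theta\epsilon(1-\epsilon)}-(1-2\epsilon)\theta}{2\theta+2}$\\\hline
Hellinger&$(\sqrt t-1)^2$&$\big(\omega\sqrt{1-\epsilon}+\sqrt{(1-\omega^2)\epsilon}\big)^2$\\\hline
\end{tabular}
\end{table}

\begin{proof}
Put $\pi=1-\nu(\B)$ and $p=1-F(\B)$. By Jensen's inequality on $\B$ and on its complement, the divergence of $F$ is at least $D(p,\pi)$. Equality holds if $dF/d\nu$ is constant on each of the two sets. So the chance constraint says that $D(p,\pi)>\theta$ for all $p\in[0,1-\epsilon)$.

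The function $D$ is continuous, nonnegative, convex in each variable, and zero only for $p=\pi$. It therefore increases strictly as either variable moves away from the other. Hence the constraint holds if and only if $\pi>1-\epsilon$ and $D(1-\epsilon,\pi)\ge\theta$. This means that $f$ exists and $\pi\ge f$. Since $\pi=\Phi\big((\mu^\T\rho-y)/\|\Sigma^{1/2}\rho\|_2\big)$, we obtain \eqref{socp}.

Now let $\pi>p=1-\epsilon$. In the last three rows of the table, $D(p,\pi)$ equals
\[
2(\pi-p),\qquad\frac{(\pi-p)^2}{\pi(1-\pi)},\qquad 2-2\cos\big(\arcsin\sqrt\pi-\arcsin\sqrt p\big),
\]
respectively, and solving $D=\theta$ gives the entries. In the first row,
\[
D(p,\pi)=\max_{0<x<1}\big[p\log x-\log(1-\pi+\pi x)\big],
\]
with the maximum at $x=p(1-\pi)/(\pi(1-p))$. Thus $D(p,\pi)>\theta$ if and only if $\pi>(1-e^{-\theta}x^p)/(1-x)$ for some $x\in(0,1)$, which gives the first entry.
\end{proof}

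\begin{remark}
These are the values of \cite{NLS}, where the last one is written in expanded form. The root always exists in the first and third rows. It exists in the second row if and only if $\theta<2\epsilon$, and in the fourth if and only if $\theta<2-2\sqrt{1-\epsilon}$. The reformulation is an SOCP when $f\ge1/2$, and in particular when $\epsilon\le1/2$.
\end{remark}

\subsection{Uncertainty set with Wasserstein distance}

Let $\nu$ be the empirical distribution of $\xi_1,\dots,\xi_H\in\varphi$, and let $\theta>0$. The set $\D_5$ consists of the distributions $F$ on $\varphi$ with $W_1(F,\nu)\le\theta$. Here $W_1(F,\nu)$ is the infimum of the mean Euclidean distance over all couplings of $F$ and $\nu$. Let $d_i$ be the distance from $\xi_i$ to $\B$, with $d_i=\infty$ if $\B$ is empty. Constraints with an index $i$ are imposed for all $i=1,\dots,H$.

The next lemma and the mixed-integer formulation are due to Chen et al. \cite{CKW} and Xie \cite{Xie}. The greedy transport in the proof is the one used in \cite{CKW}.

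\begin{lemma}\label{lem:w}
We have $F(\B)\le\epsilon$ for all $F\in\D_5$ if and only if there are $l>0$ and $g_i\le0$ with
\begin{equation}\label{w}
\theta-\frac1H\sum_{i=1}^Hg_i\le l\epsilon,\qquad d_i\ge l+g_i.
\end{equation}
\end{lemma}

\begin{proof}
Both statements hold if $\B$ is empty, so assume it is not. Under \eqref{w}, we have $l\,\mathbf 1_\B(z)\le\|z-\xi_i\|_2-g_i$ for all $z\in\varphi$. Integrating against couplings gives $lF(\B)\le\theta-\frac1H\sum_ig_i\le l\epsilon$.

Conversely, order the scenarios so that $d_1\le\dots\le d_H$. Put $j=\lfloor\epsilon H\rfloor+1$, $l=d_j$ and $g_i=\min(0,d_i-l)$. Move the first $j-1$ scenarios, and a mass $\epsilon-(j-1)/H<1/H$ of the $j$th, to their nearest points in $\B$. The mass moved is $\epsilon$ and the cost is $l\epsilon+\frac1H\sum_ig_i$. If this cost were below $\theta$, moving slightly more would violate the chance constraint. So it is at least $\theta$, which gives \eqref{w} and $l>0$.
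\end{proof}

\subsubsection{Full support}

\begin{theorem}
Let $\D=\D_5$, $\varphi=\R^n$ and $M=\theta/\epsilon+2\max_i\|\xi_i\|_2$. Problem \eqref{P} is equivalent to the mixed-integer SOCP of maximizing $y$ subject to
\begin{align*}
&\textup{(i)}\quad \beta\theta-\tfrac1H\textstyle\sum_ib_i\le t\epsilon,\\
&\textup{(ii)}\quad M\eta_i\ge b_i+t,\qquad M(1-\eta_i)+\rho^\T\xi_i-y\ge b_i+t,\qquad\eta_i\in\{0,1\},\\
&\textup{(iii)}\quad \|\rho\|_2\le\beta,\quad t\ge0,\quad b_i\le0,\quad\rho\in\Occ.
\end{align*}
\end{theorem}

\begin{proof}
Here $d_i=\max(0,\rho^\T\xi_i-y)/\|\rho\|_2$. The constraints imply $t>0$ and $b_i+t\le\|\rho\|_2d_i$. Hence $l=t/\|\rho\|_2$ and $g_i=b_i/\|\rho\|_2$ satisfy \eqref{w}.

Conversely, $y_0=\min_i\rho^\T\xi_i-\theta\|\rho\|_2/\epsilon$ satisfies \eqref{w} with $l=\theta/\epsilon$ and $g_i=0$. So it suffices to consider solutions of \eqref{w} with $y\ge y_0$. They have $y<\max_i\rho^\T\xi_i$, because $\nu(\B)<1$. As $\|\rho\|_2\le1$, it follows that $|\rho^\T\xi_i-y|\le M$. Then (i)--(iii) hold with $\beta=\|\rho\|_2$, $t=\beta l$, $b_i=\beta g_i$ and $\eta_i=\mathbf 1_{\{\rho^\T\xi_i\ge y\}}$.
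\end{proof}

\subsubsection{Nonnegative support}

\begin{theorem}\label{thm:wplus}
Let $\D=\D_5$ and $\varphi=\R^n_+$. Problem \eqref{P} is equivalent to the biconvex problem of maximizing $y$ subject to
\begin{align*}
&\textup{(i)}\quad \theta-\tfrac1H\textstyle\sum_ig_i\le l\epsilon,\\
&\textup{(ii)}\quad \lambda_i(\rho^\T\xi_i-y)-\zeta_i^\T\xi_i\ge l+g_i,\qquad\|\zeta_i-\lambda_i\rho\|_2\le1,\\
&\textup{(iii)}\quad \lambda_i\ge0,\quad\zeta_i\in\R^n_+,\quad l>0,\quad g_i\le0,\quad\rho\in\Occ.
\end{align*}
\end{theorem}

\begin{proof}
Every $y<0$ is feasible in both problems: take $\zeta_i=\lambda_i\rho$ with $\lambda_i$ large. Let $y\ge0$. By the multiplier rule, $d_i\ge l+g_i$ if and only if there are $\lambda_i\ge0$ and $\zeta_i\ge0$ with
\[
\inf_{z\in\R^n}\big[\|z-\xi_i\|_2+\lambda_i(\rho^\T z-y)-\zeta_i^\T z\big]\ge l+g_i.
\]
The infimum is attained at $z=\xi_i$ if $\|\zeta_i-\lambda_i\rho\|_2\le1$, and it is $-\infty$ otherwise. So this condition is (ii), and Lemma \ref{lem:w} applies.
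\end{proof}

\section{A two-state counterexample}\label{sec:ex}

For $\D_1$ with nonnegative support, problem (11) of \cite{NLS} asks for a quadratic function $h$ and $\lambda\ge0$ such that
\begin{equation}\label{old}
\E h\le\epsilon,\qquad h(\xi)\ge0,\qquad h(\xi)\ge1+\lambda(y-k\rho^\T\xi),\qquad\forall\,\xi\in\R^n_+.
\end{equation}
The printed matrix corresponds to $k=2$, while its derivation corresponds to $k=1$. We show that both versions fail.

Take two absorbing states with one action each, a uniform $\gamma$, and $\epsilon=1/2$. The only occupation measure is $\rho=(1/2,1/2)$. Let $F_0$ have mass $0.46$ at $(1,0)$, mass $0.53$ at $(0,20)$, and mass $0.01$ spread uniformly on $[0,1]^2$. Let $\mu$ and $\Sigma$ be its mean and covariance. Then $\mu>0$, $\Sigma\succ0$, and $\D_1$ is nondegenerate.

\medskip\noindent\textbf{The value of \eqref{P} is at least $5$.}
Write $\xi=(x,10u)$ with $x,u\ge0$, and put
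\[
h_0(\xi)=1+3(1-x-u)^2+2u(1-u)=(2-u)^2+3x(x+2u-2).
\]
The first form gives $h_0\ge1$ for $u\le1$, and hence for $\rho^\T\xi\le5$. The second gives $h_0\ge0$ for $u\ge1$, and $h_0\le4$ for $\xi\in[0,1]^2$. Also $h_0(1,0)=1$ and $h_0(0,20)=0$. Every $F\in\D_1$ therefore satisfies
\[
\mathbb P_F(\rho^\T\hat R\le5)\le\E_Fh_0=\E_{F_0}h_0\le0.46+0.04=\epsilon.
\]

\noindent\textbf{Every solution of \eqref{old} has $y\le1.07k\le2.14$.}
We must have $\lambda>0$, since otherwise $\E h\ge1$. Let $F_1\le F_0$ be the measure obtained by reducing the mass at $(0,20)$ to $0.03$. Its total mass is $1/2$, and $\int\rho^\T\xi\,dF_1=0.535$. Hence
\[
\tfrac12\ \ge\ \int h\,dF_0\ \ge\ \int h\,dF_1\ \ge\ \tfrac12+\lambda\big(\tfrac y2-0.535k\big),
\]
which gives $y\le1.07k$.

\begin{remark}
Sion's theorem requires the Lagrangian to be quasiconvex in $\xi$. For $\D_1$ the quadratic function may be indefinite, as $h_0$ is, so the minimax step of \cite{NLS} does not apply.
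\end{remark}

\section{Conclusions}\label{sec:con}

When the second moments are bounded from above, the robust chance constraint is decided by two-point distributions with weights $\epsilon$ and $1-\epsilon$. Separating their moments from the admissible ones gives the copositive reformulations, and projecting them on a line gives the SOCP reformulations. When the covariance is fixed and the rewards are nonnegative, one constraint of \cite{NLS} has to be replaced. We proved that the corrected problem is exact for nondegenerate moments. For degenerate moments, our argument shows only that its value is a lower bound.

\end{document}
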